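# Lipschitz Continuity of Vector-Valued Maps Is Not Efficiently Testable

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned maps that ought to be nonexpansive are often trained, and then checked, by evaluating their Jacobians at finitely many points. We ask whether an efficient procedure of this kind can establish that a map is at least close, on average, to a nonexpansive one. For maps with many outputs the answer is no. Under the standard Gaussian distribution on $\mathbb R^d$, distinguishing nonexpansive maps $\mathbb R^d\to\mathbb R^d$ from maps at mean distance $d^{0.49}$ from every nonexpansive map takes $2^{d^{\Omega(1)}}$ queries. This holds for adaptive algorithms with two-sided error that receive exact values and Jacobians. It follows that an exponentially small Jacobian penalty does not imply closeness to a nonexpansive map, wherever the penalty is sampled. We prove the same lower bound for testing monotone operators.

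## 1 Introduction

Many guarantees in machine learning assume that a learned map $F:\mathbb R^d\to\mathbb R^k$ obeys a Euclidean Lipschitz bound. Examples include robustness certificates for multiclass classifiers (Tsuzuku et al., 2018) and convergence theorems for iterations that call a learned denoiser (Pesquet et al., 2021). Since computing the Lipschitz constant of a network is NP-hard (Scaman and Virmaux, 2018), a common substitute is to choose a distribution $\nu$ and minimise the *Jacobian penalty*

$$\operatorname{pen}_\nu(F):=\int \big(\|DF(x)\|-1\big)_+^2\,\nu(dx).\tag{JP}$$

Penalties of this type were used for scalar critics by Gulrajani et al. (2017) and Petzka et al. (2018), and for vector-valued denoisers by Pesquet et al. (2021) and Hurault et al. (2022).

No sampled check can bound the Lipschitz constant itself, because a steep bump may occupy a tiny region. Such a bump can, however, be removed without noticeably changing the map. The reasonable goal is therefore to distinguish

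$$\operatorname{lip}(F)\le1\qquad\text{from}\qquad \inf_{\operatorname{lip}(G)\le 1}\mathbb E\|F(x)-G(x)\|\ge\epsilon.\tag{T}$$

This is the Lipschitz testing problem of Jha and Raskhodnikova (2013), with distance measured as in Berman et al. (2014). Scalar functions on grids have testers whose cost is polynomial in the dimension (Chakrabarty and Seshadhri, 2013; Berman et al., 2014). Jha and Raskhodnikova also handle Euclidean ranges when the domain is a line. To our knowledge it has remained open whether (T) can be solved with $\operatorname{poly}(d,k,1/\epsilon)$ queries when both domain and range are high-dimensional Euclidean spaces, even for Gaussian inputs.

Our main contribution, in Section 3, is a negative answer. For $\epsilon=1$, the logarithm of the query complexity is polynomially related to $\min(d,k)$, up to a factor of $\log d$. In Section 4 we deduce that (JP) does not control the distance in (T) for any choice of $\nu$. In Section 5 we extend the lower bound to monotone operators.

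## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. The standard Gaussian measure is $\gamma$. The least Lipschitz constant of $F$ is $\operatorname{lip}(F)$, and $F$ is *nonexpansive* if $\operatorname{lip}(F)\le 1$. For $F:\mathbb R^d\to\mathbb R^k$ let

$$\operatorname{dist}(F):=\inf_{\operatorname{lip}(G)\le1}\int\|F-G\|\,d\gamma,\qquad p:=\min(d,k).$$

The Gaussian Poincaré inequality gives $\operatorname{dist}(F)\le\operatorname{lip}(F)\sqrt p$, so $\sqrt p$ is the largest relevant scale.

A *query* at any $x\in\mathbb R^d$ returns $F(x)$ and $DF(x)$ exactly. Where $F$ is not continuously differentiable, the oracle may return any element of the Clarke generalised Jacobian.

An *$\epsilon$-tester* is a randomised adaptive algorithm that is promised $\operatorname{lip}(F)\le2$. With probability at least $2/3$ it must accept if $\operatorname{lip}(F)\le1$ and reject if $\operatorname{dist}(F)\ge\epsilon$. Computation is free. We write $Q(d,k,\epsilon)$ for the least worst-case number of queries of an $\epsilon$-tester.

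The main text gives proof sketches. Full proofs follow in the supplementary material.

## 3 Lipschitz testing

**Theorem 1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For all sufficiently large $d$,*
$$Q\big(d,\,d^2,\,c\,d^{-7/6}\big)\ge 2^{c\,d^{1/3}}.$$

*(b) For every $\alpha\in(0,1/2]$ and all $d,k$ with $p\ge p_0(\alpha)$,*
$$Q\big(d,\,k,\,p^{1/2-\alpha}\big)\ge 2^{c\,p^{2\alpha/13}}.$$

*Both bounds hold under the stronger promise that $F$ is piecewise affine and $\sqrt2$-Lipschitz.*

*Proof sketch.* A map is far from nonexpansive if it stretches the pairs of a coupling whose marginals are dominated by $\gamma$. We hide such a coupling among exponentially many candidates.

On a product of two complex spheres we exhibit strict contractions $\psi_-,\psi_+$ for which
$$\|\psi_-(z)-\psi_+(w)\|^2-\|z-w\|^2$$
is maximised by two different rotations $w=\sigma_\pm z$. Take $n$ copies, and place $\psi_-$ and $\psi_+$ on two parallel slices. At the right separation, this gives a nonexpansive map that preserves length along $2^n$ matchings $\sigma_b$ between the slices.

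Within each slice there is room for one more feature, an $n$-fold tensor product. In the null instance the features of the two slices are orthogonal. In the planted instance they are antipodal along one secret matching, which is then stretched. For any fixed pair of inputs and a random secret, planting changes the inner product of the outputs by an exponentially small amount.

After a random projection, the law of the answers depends only on these inner products. Interpolating slightly noisy values on a grid prevents exact answers from revealing the difference. Finally, Gaussian blocks concentrate near spheres, and direct sums amplify the distance. ∎

Hiding violations in one of many matchings goes back to the monotonicity lower bounds of Fischer et al. (2002), where the domain is designed for the purpose. Here the domain and measure are fixed, and the matchings must be created by the map itself. That vector-valued Lipschitz maps can behave unlike scalar ones is also known from Ciosmak (2021), who disproved a vector-valued mass balance conjecture of Klartag (2017). We do not use that result.

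The closest lower bounds in Gaussian space that we know concern convexity (Chen et al., 2024). Their superpolynomial bound is for non-adaptive testers that must also accept inputs close to the property. Theorem 1 requires neither restriction.

The standard reduction from testing to learning (Goldreich et al., 1998), with Hermite approximation as in Klivans et al. (2008), gives a bound in the other direction. For proper learning of Lipschitz functions see Lange et al. (2026).

**Proposition 1.** *For all $d,k,\epsilon$, we have $Q(d,k,\epsilon)\le(d+1)^{O(\lceil p/\epsilon^2\rceil)}$.*

*Proof sketch.* The Jacobian has rank at most $p$, so $F$ is close to its Hermite expansion of degree $O(\lceil p/\epsilon^2\rceil)$. Estimate this expansion and compute its distance to the nonexpansive maps. ∎

Together, for large $p$,
$$2^{c\,p^{1/13}}\le Q(d,k,1)\le (d+1)^{O(p)}.$$
Thus a bounded number of outputs can be tested with polynomially many queries. Quasi-polynomially many queries suffice exactly when $k$ is at most polylogarithmic in $d$.

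**Remark 1.** Mean distance is at most root-mean-square distance, so Theorem 1 also holds for the latter. Part (b) with $k=d$ also applies to firm nonexpansiveness, with the distance halved, since $(\mathrm{Id}+F)/2$ is firmly nonexpansive exactly when $F$ is nonexpansive.

## 4 Jacobian regularisation

The distribution $\nu$ in (JP) is often different from the data distribution. For instance, it may be supported on segments between samples. No such choice gives a general guarantee.

**Corollary 1.** *Let $\alpha\in(0,1/2]$, let $d$ be sufficiently large, and let $\nu$ be any absolutely continuous probability measure on $\mathbb R^d$. There is a piecewise affine, $\sqrt2$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with*
$$\operatorname{pen}_\nu(F)\le2^{-c\,d^{2\alpha/13}}\qquad\text{and}\qquad\operatorname{dist}(F)\ge d^{1/2-\alpha}.$$

*Proof.* Let $N=\lceil2^{c\,d^{2\alpha/13}}\rceil-1$. Draw $N$ points from $\nu$ and reject if some Jacobian has norm above $1$. This algorithm accepts every nonexpansive map. By Theorem 1(b), it must accept some piecewise affine, $\sqrt2$-Lipschitz $F$ with $\operatorname{dist}(F)\ge d^{1/2-\alpha}$ with probability above $1/3$. Hence $\nu\{\|DF\|>1\}\le(\ln 3)/N$. The integrand in (JP) is at most $(\sqrt2-1)^2$, and the bound follows. ∎

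In particular, no inequality $\operatorname{dist}(F)\le\operatorname{poly}(d)\operatorname{pen}_\nu(F)^\theta$ holds with a fixed $\theta>0$. Searching adaptively for violations, as in Terjék (2020), does not restore a worst-case guarantee, since Theorem 1 covers every search based on values and Jacobians.

## 5 Monotone operators

A map $M:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle M(x)-M(y),x-y\rangle\ge0$ for all $x,y$. This property has also been imposed through sampled Jacobian penalties (Belkouchi et al., 2025). Let $\operatorname{dist}_{\rm mon}(M)$ be the infimum of $\int\|M-G\|\,d\gamma$ over Borel monotone maps $G$.

**Theorem 2.** *Let $\alpha\in(0,1/2]$ and $d\ge d_0(\alpha)$. Distinguishing monotone maps from maps with $\operatorname{dist}_{\rm mon}(M)\ge d^{1/2-\alpha}$, with success probability $2/3$, takes at least $2^{c\,d^{2\alpha/13}}$ queries, where $c>0$ is absolute. This holds even if $M$ is promised to be nonexpansive.*

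*Proof sketch.* A map $\Psi$ is nonexpansive exactly when $(x,v)\mapsto(x,v-2\Psi(x))$ is monotone, a form of the correspondence of Minty (1962). A stretched pair gives a violation of monotonicity once $v$ is shifted by the increment of $\Psi$. After rescaling, this shift is bounded, so it loses only a constant factor of Gaussian mass. ∎

## 6 Conclusion

Nonexpansiveness is a pointwise condition on the Jacobian. Nevertheless, when there are many outputs, polynomially many values and Jacobians cannot establish even average closeness to it. An efficient guarantee has to use the structure of the model, as in architectures that are nonexpansive by construction. These are now known to be universal for vector-valued maps (Murari et al., 2026).

Our bounds concern black-box access, and we do not claim that the hard maps have small networks. The exponents in Theorem 1 and Proposition 1 do not match. We also leave open the weaker task of rejecting only maps that are far from every $C$-Lipschitz map, for a constant $C>1$.

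# Supplementary Material

## A Preliminaries

We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $\langle z,w\rangle=\operatorname{Re}(z^*w)$. All tensor products are over $\mathbb R$. For unit vectors $z_j,w_j$,

$$\Big\|\bigotimes_jz_j-\bigotimes_jw_j\Big\|^2=2-2\prod_j\langle z_j,w_j\rangle\le\sum_j\|z_j-w_j\|^2.\tag{A.1}$$

This follows by induction from $1-st\le(1-s)+(1-t)$ for $s,t\in[-1,1]$. We also use three classical facts.

**Extension** (Kirszbraun, 1934). A nonexpansive map from a subset of one Euclidean space to another extends to a nonexpansive map on the whole space.

**Random projection** (Davidson and Szarek, 2001, Thm. II.13). Let $\Gamma$ have $k$ rows and independent $N(0,1/k)$ entries. Fix a subspace of dimension $j\le k$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, every $x$ in the subspace satisfies

$$\big|\|\Gamma x\|-\|x\|\big|\le\frac{\sqrt j+u}{\sqrt k}\,\|x\|.\tag{A.2}$$

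**Triangulation** (Kuhn, 1960). The grid $h\mathbb Z^D$ has a triangulation with $D!$ simplices per cube. The vertices of each simplex can be ordered so that $v_i-v_{i-1}=he_{\pi(i)}$, $1\le i\le D$, for a permutation $\pi$.

## B Technical results on Lipschitz testing

Throughout, $n$ is a sufficiently large integer and implicit constants are absolute. Set

$$\lambda:=(3/4)^{1/4}\in(0.930,0.931),\qquad\phi_0:=\arccos\lambda,\qquad\kappa:=3\lambda+2\lambda^3-4\in(0.40,0.41),$$

$$m:=4\cdot10^6n^2,\qquad D:=4nm+1,\qquad T:=\sqrt{n\kappa+1/8}.$$

Then $D=\Theta(n^3)$ and $0.4n\le T^2\le n$. Let $S$ be the unit sphere of $\mathbb C^m$.

### B.1 A nonexpansive map with many tight matchings

Let $\omega=e^{i\pi/12}$. For $z=(z_1,z_2)\in\mathbb C^m\times\mathbb C^m$ define

$$\psi_-(z):=\sqrt\lambda\;z_1\otimes z_2,\qquad\psi_+(z):=\sqrt\lambda\;(\omega z_1)\otimes(\omega z_2),$$

$$\sigma_{\pm1}z:=\big(e^{i(\pi/6\pm\phi_0)}z_1,\;e^{i(\pi/6\mp\phi_0)}z_2\big).$$

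**Lemma 1.** *For all $z,w\in S\times S$,*
$$\|\psi_-(z)-\psi_+(w)\|^2\le\|z-w\|^2+\kappa.$$
*Equality holds for both $w=\sigma_{+1}z$ and $w=\sigma_{-1}z$.*

*Proof.* Put $q_l=z_l^*w_l$, so $|q_l|\le1$. Expanding the squares gives

$$\|\psi_-(z)-\psi_+(w)\|^2-\|z-w\|^2=2\lambda-4+2J,$$

where
$$J:=\operatorname{Re}q_1+\operatorname{Re}q_2-\lambda\operatorname{Re}(\omega q_1)\operatorname{Re}(\omega q_2).$$

The function $J$ is real-affine in each $q_l$, so its maximum over the two discs is attained with $|q_1|=|q_2|=1$. Write $q_1=e^{i(\chi+\phi)}$ and $q_2=e^{i(\chi-\phi)}$. Then

$$J=2\cos\chi\cos\phi-\lambda\cos^2\phi+\lambda\sin^2(\chi+\pi/12).$$

Since $\lambda^2=\sqrt3/2$, we have $\cos2\chi-\lambda^2\cos(2\chi+\pi/6)=\frac12\cos(2\chi-\pi/3)$. Completing the square in $\cos\phi$ therefore yields

$$\lambda J=\frac{1+\lambda^2}{2}+\frac14\cos(2\chi-\pi/3)-(\lambda\cos\phi-\cos\chi)^2\le\frac{3+2\lambda^2}{4}.$$

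Equality holds at $\chi=\pi/6$ and $\phi=\pm\phi_0$, because $\cos(\pi/6)=\lambda^2$. As $\lambda^4=3/4$, the maximum of $2J$ is $2\lambda^3+\lambda$, which gives the constant $\kappa$. ∎

Let $X:=(S\times S)^n\subset\mathbb R^{D-1}$. For $b\in\{\pm1\}^n$, let $\sigma_b$ act as $\sigma_{b_j}$ on the $j$th pair. This is an orthogonal map of $\mathbb R^{D-1}$ that preserves $X$. A *$b$-pair* is a pair of points $a=(0,z)$ and $a'=(T,\sigma_bz)$ with $z\in X$.

**Lemma 2.** *There are a Euclidean space $\mathcal H$, a compact convex set $C\subset\mathcal H$, a nonexpansive map $\Phi:\mathbb R^D\to C$, and linear maps $L_b:\mathcal H\to\mathcal H$ with $\|L_b\|\le\sqrt2$, such that:*

*(i) every $b$-pair satisfies*
$$\|L_b\Phi(a)-L_b\Phi(a')\|^2=\|a-a'\|^2+\tfrac18\le2n;$$

*(ii) for all $y,y'\in C$ and uniformly random $b$,*
$$\mathbb E_b\big(\langle L_by,L_by'\rangle-\langle y,y'\rangle\big)^2\le\lambda^{2n}.$$

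*Proof.* Apply $\psi_\pm$ to a point $z\in X$ pair by pair, concatenating the outputs. Let $g(z):=\bigotimes_{j=1}^nz_{j,1}$, a unit vector. On $A:=\{0,T\}\times X$ define

$$\Phi(0,z):=\big(\psi_-(z),\tfrac14g(z),0\big),\qquad\Phi(T,w):=\big(\psi_+(w),0,\tfrac14g(w)\big).$$

Within either slice, (A.1) shows that squared distances are multiplied by at most $\lambda+1/16<1$. Between the slices, Lemma 1 gives

$$\|\Phi(0,z)-\Phi(T,w)\|^2\le\|z-w\|^2+n\kappa+\tfrac18=\|z-w\|^2+T^2,\tag{B.1}$$

with equality on every $b$-pair. So $\Phi$ is nonexpansive on $A$. Let $C$ be the convex hull of the compact set $\Phi(A)$. Extend $\Phi$ by Kirszbraun's theorem and compose with the nearest-point projection onto $C$. The result is nonexpansive and unchanged on $A$.

Let $P_b:=-\bigotimes_je^{-i(\pi/6+b_j\phi_0)}$, where each factor is viewed as a rotation of $\mathbb R^{2m}$. Then $P_b$ is orthogonal and $P_b\,g(\sigma_bz)=-g(z)$. Define

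$$L_b(y^0,y^-,y^+):=(y^0,\;y^-+P_by^+,\;0),$$

which has norm at most $\sqrt2$.

(i) On a $b$-pair, the last two components contribute $1/8$ to the left side of (B.1). After applying $L_b$ they contribute $\|\frac14g(z)+\frac14g(z)\|^2=1/4$. This proves the equality. The inequality follows from $\|a-a'\|^2=T^2+n(4-4\lambda^3)\le1.2n+1/8$.

(ii) Fix $z,w\in X$ and write $e^{-i\pi/6}z_{j,1}^*w_{j,1}=r_je^{i\theta_j}$ with $0\le r_j\le1$. Since the $b_j$ are independent and $\cos2\phi_0>0$,

$$\mathbb E_b\langle g(z),P_bg(w)\rangle^2=\prod_jr_j^2\,\frac{1+\cos2\theta_j\cos2\phi_0}{2}\le(\cos\phi_0)^{2n}=\lambda^{2n}.$$

By the triangle inequality in $L^2$, the same bound holds when $g(z)$ and $g(w)$ are replaced by any points of the convex hull of $\{0\}\cup g(X)$. For $y\in C$, both $4y^-$ and $4y^+$ lie in this hull. Finally,

$$\langle L_by,L_by'\rangle-\langle y,y'\rangle=\langle y^-,P_by'^+\rangle+\langle y'^-,P_by^+\rangle,$$

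which therefore has $L^2$ norm at most $\lambda^n/8$. ∎

### B.2 From inner products to exact oracles

Define $\bar\Phi(x):=\int\Phi(x+n^{-3}\xi)\,\gamma(d\xi)$. This map is smooth and nonexpansive, takes values in $C$, and is uniformly within $n^{-3}\sqrt D=O(n^{-3/2})$ of $\Phi$. By Pinsker's inequality, the densities of $N(x,n^{-6}I)$ and $N(y,n^{-6}I)$ are at $L^1$ distance at most $n^3\|x-y\|$. Since $\|D\Phi\|\le 1$ almost everywhere,

$$\|D\bar\Phi(x)-D\bar\Phi(y)\|\le n^3\|x-y\|.\tag{B.2}$$

Set
$$h:=n^{-8},\qquad\eta:=n^{-12},\qquad k_0:=n^6,\qquad V:=h\mathbb Z^D\cap[-n,n]^D.$$

Let $\Gamma:\mathcal H\to\mathbb R^{k_0}$ and the vectors $\xi_v\in\mathbb R^{k_0}$, $v\in V$, have independent $N(0,1/k_0)$ entries. Write $L_0:=\mathrm{Id}$. For $b\in\{0\}\cup\{\pm1\}^n$ put

$$Y_b(v):=(1-n^{-6/5})\big(\Gamma L_b\bar\Phi(v)+\eta\,\xi_v\big),\qquad v\in V.$$

Let $\Psi_b$ be the piecewise affine interpolant of $Y_b$ on the Kuhn triangulation of $[-n,n]^D$. Extend it to $\mathbb R^D$ by first projecting onto this box.

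The resulting affine cells do not depend on $Y_b$, and on each cell $\Psi_b$ is determined by $D+1$ values of $Y_b$. At boundaries, the oracle returns the Jacobian of an adjacent full-dimensional cell chosen by a fixed rule. **One query to $\Psi_b$ can therefore be answered from $D+1$ values of $Y_b$.**

**Lemma 3.** *With probability $1-o(1)$, $\operatorname{lip}(\Psi_0)\le1$. For each $b\in\{\pm1\}^n$, with probability $1-o(1)$ uniformly in $b$, we have $\operatorname{lip}(\Psi_b)\le\sqrt2$ and every $b$-pair satisfies*

$$\|\Psi_b(a)-\Psi_b(a')\|\ge\|a-a'\|+0.04\,n^{-1/2}.$$

*Proof.* Fix $b$. On a simplex with vertices $v_0,\dots,v_D$, let $W$ be the Jacobian of the interpolant of $\bar\Phi$. Its columns are the vectors $(\bar\Phi(v_i)-\bar\Phi(v_{i-1}))/h$. By (B.2), each is within $n^3h\sqrt D$ of the corresponding column of $D\bar\Phi(v_0)$. Hence
$$\|W\|\le1+n^3hD=1+O(n^{-2}).$$

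There are $\exp(O(n^3\log n))$ simplices and pairs of vertices. Apply (A.2) with $u=n^{7/4}$ and take a union bound. With probability $1-o(1)$, the following hold simultaneously:

- $\Gamma$ preserves norms within a factor $1\pm2n^{-5/4}$ on the range of every $L_bW$;
- it does the same on every vector $L_b(\bar\Phi(v)-\bar\Phi(v'))$ with $v,v'\in V$;
- $\|\xi_v\|\le2$ for every $v\in V$.

On this event the noise contributes at most $4\eta\sqrt D/h=O(n^{-5/2})$ to the norm of any Jacobian. Thus

$$\operatorname{lip}(\Psi_b)\le(1-n^{-6/5})\Big[\big(1+O(n^{-5/4})\big)\|L_b\|+O(n^{-5/2})\Big],$$

which proves both Lipschitz bounds for large $n$.

For a $b$-pair, choose vertices $v,v'$ within $h\sqrt D$ of $a,a'$. Moving to these vertices, smoothing and adding noise change the distance between the outputs by $O(n^{-3/2})$ in total. That distance is $O(\sqrt n)$, so projection and rescaling change it by $O(n^{-6/5}\sqrt n)$. Both errors are $o(n^{-1/2})$. On the other hand, Lemma 2(i) gives

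$$\|L_b\Phi(a)-L_b\Phi(a')\|-\|a-a'\|\ge\frac{1/8}{2\sqrt{2n}}>0.044\,n^{-1/2}.\qquad∎$$

**Lemma 4.** *Consider an adaptive algorithm that reads at most $2^{n/20}$ values of a function on $V$. Its acceptance probabilities on $Y_0$ and on $Y_b$, with $b$ uniform in $\{\pm1\}^n$, differ by at most $0.03$.*

*Proof.* By conditioning on its randomness and padding its queries, assume the algorithm is deterministic and reads exactly $N\le2^{n/20}$ distinct vertices. After a fixed rescaling, the $k_0$ coordinates of $Y_b$ are independent centred Gaussian processes with covariance

$$K_b(v,v')=\langle L_b\bar\Phi(v),L_b\bar\Phi(v')\rangle+\eta^2\mathbf 1\{v=v'\}.$$

A transcript of answers $y\in\mathbb R^{N\times k_0}$ determines the list $U(y)$ of queried vertices, without reference to $b$. Partitioning according to the finitely many possible lists shows that the transcript has density

$$f_b(y)=\prod_{l=1}^{k_0}\mathcal N\big(y_{\cdot l};\,0,\,K_b[U(y)]\big),$$

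where $\mathcal N$ denotes the Gaussian density and $K_b[U]$ is the submatrix indexed by $U$.

Fix $y$. Write $K=K_0[U(y)]$, so that $K\succeq\eta^2I$, and let
$$\Sigma_b:=K^{-1/2}\big(K_b[U(y)]-K\big)K^{-1/2}.$$
Lemma 2(ii) gives $\mathbb E_b\|K_b[U(y)]-K\|_{\rm F}^2\le N^2\lambda^{2n}$. By Markov's inequality, at least $99\%$ of all $b$ satisfy

$$\|\Sigma_b\|\le\rho:=10N\lambda^n\eta^{-2}.$$

Since $\lambda<2^{-1/10}$, we have $k_0N\rho=10\,n^{30}N^2\lambda^n=o(1)$. In particular $\rho\le1/2$. For these $b$, we get $\log\det(I+\Sigma_b)\le N\rho$ and $\|(I+\Sigma_b)^{-1}-I\|\le2\rho$. Consequently

$$\log\frac{f_b(y)}{f_0(y)}\ge-\tfrac12k_0N\rho-\rho R(y),\qquad R(y):=\sum_ly_{\cdot l}^\top K^{-1}y_{\cdot l}.$$

By the Cholesky decomposition, $R(y)$ is the sum of squares of the successive answers, each standardised by its conditional mean and variance given the earlier answers. Under $f_0$ each standardised answer is conditionally standard Gaussian, so $\mathbb E_{f_0}R=k_0N$.

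Hence $R\le100k_0N$ on a set of $f_0$-probability at least $0.99$. On that set,
$$\mathbb E_bf_b(y)\ge0.99\,e^{-o(1)}f_0(y)\ge0.98f_0(y).$$
The total variation distance is therefore at most $1-0.98\cdot0.99<0.03$. ∎

### B.3 Proof of Theorem 1

We first transfer the stretched pairs from the spheres to Gaussian space. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{D-1}$, and set

$$\Lambda x:=\Big(Tx_0,\frac{x'}{\sqrt{2m}}\Big),\qquad\tau_bx:=(x_0+1,\sigma_bx'),\qquad\zeta:=10^{-3}n^{-1/2}.$$

Let $B'$ be the set of $x'$ for which $x'/\sqrt{2m}$ is within $\zeta$ of $X$. Let $B:=[-\zeta/T,0]\times B'$.

**Lemma 5.** *Fix $b\in\{\pm1\}^n$.*

*(i) If $x\in B$ and $y=\tau_bx$, then $\|\Lambda x-\Lambda y\|\le2\sqrt n$ and $\|x-y\|=O(n^{3/2})$. On the event of Lemma 3,*
$$\|\Psi_b(\Lambda x)-\Psi_b(\Lambda y)\|^2-\|\Lambda x-\Lambda y\|^2\ge\tfrac1{30}.$$

*(ii) If a Borel function $e\ge0$ satisfies $e(x)+e(\tau_bx)\ge\delta$ on $B$, then $\int e\,d\gamma=\Omega(\delta/n)$.*

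*Proof.* (i) There is a $b$-pair with $\|\Lambda x-a\|\le2\zeta$ and $\|\Lambda y-a'\|\le2\zeta$. Thus $\|\Lambda x-\Lambda y\|\le\sqrt{2n}+4\zeta\le2\sqrt n$. The bound on $\|x-y\|$ follows from $\|\Lambda^{-1}\|=\sqrt{2m}=O(n)$. Lemma 3 gives

$$\|\Psi_b(\Lambda x)-\Psi_b(\Lambda y)\|-\|\Lambda x-\Lambda y\|\ge0.04\,n^{-1/2}-4(1+\sqrt2)\zeta\ge0.03\,n^{-1/2}.$$

Both norms are at least $T\ge\sqrt{0.4n}$, so the difference of their squares is at least $0.06\sqrt{0.4}>1/30$.

(ii) For a standard Gaussian $\xi\in\mathbb R^{2m}$,

$$\mathbb E\Big(\frac{\|\xi\|}{\sqrt{2m}}-1\Big)^2\le\mathbb E\Big(\frac{\|\xi\|^2}{2m}-1\Big)^2=\frac1m.$$

There are $2n$ such blocks, so the expected squared distance from $x'/\sqrt{2m}$ to $X$ is at most $2n/m=\zeta^2/2$. Hence $\gamma(B')\ge1/2$.

Integrate the hypothesis over $B$ against $dx_0\,\gamma(dx')$. The map $\sigma_b$ preserves $\gamma$. Both $x_0$ and $x_0+1$ lie in $[-1,1]$, where the Gaussian density exceeds $1/5$. It follows that
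$$10\int e\,d\gamma\ge\frac{\delta\zeta}{2T}=\Omega(\delta/n).\qquad∎$$

*Proof of Theorem 1.* Define

$$F_b(x):=\frac1T\Big(\Psi_b(\Lambda x),\ \sqrt{T^2-\tfrac1{2m}}\;x'\Big).$$

This map has $D$ inputs and $k_0+D-1\le2n^6$ outputs. For all $x,y$,

$$T^2\big(\|F_b(x)-F_b(y)\|^2-\|x-y\|^2\big)=\|\Psi_b(\Lambda x)-\Psi_b(\Lambda y)\|^2-\|\Lambda x-\Lambda y\|^2.\tag{B.3}$$

Work on the events of Lemma 3. Since $\|\Lambda\|=T$, identity (B.3) shows that $F_0$ is nonexpansive and $F_b$ is $\sqrt2$-Lipschitz.

Let $b\ne0$, $x\in B$ and $y=\tau_bx$. By (B.3) and Lemma 5(i),

$$\|F_b(x)-F_b(y)\|-\|x-y\|\ge\frac1{30n\,(1+\sqrt2)\|x-y\|}=\Omega(n^{-5/2}).$$

For any nonexpansive $G$, the function $e=\|F_b-G\|$ therefore satisfies $e(x)+e(y)=\Omega(n^{-5/2})$. Lemma 5(ii) now gives an absolute $c_1>0$ with

$$\operatorname{dist}(F_b)\ge c_1n^{-7/2}.\tag{B.4}$$

We use two operations to change dimensions.

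*Padding.* Adding ignored inputs and zero outputs preserves the Lipschitz constant. It does not decrease the distance, because a nonexpansive competitor remains nonexpansive when the extra inputs are fixed and the extra outputs are discarded.

*Direct sums.* Let $F^{\oplus r}(x_1,\dots,x_r):=(F(x_1),\dots,F(x_r))$, which has the same Lipschitz constant as $F$. If $G=(G_1,\dots,G_r)$ is nonexpansive, then $G_j$ is nonexpansive in $x_j$ when the other inputs are fixed. Hence $\mathbb E\|F(x_j)-G_j(x)\|\ge\operatorname{dist}(F)$ for every $j$. Jensen's inequality for the Euclidean norm gives

$$\operatorname{dist}(F^{\oplus r})\ge\sqrt r\,\operatorname{dist}(F).\tag{B.5}$$

(a) Take the largest $n$ with $D\le d$. Then $n=\Theta(d^{1/3})$ and $2n^6\le d^2$. Pad $F_b$ to a map $\mathbb R^d\to\mathbb R^{d^2}$. By Lemma 3 and (B.4), a $c_1d^{-7/6}$-tester has acceptance probabilities on $F_0$ and on a random $F_b$ that differ by at least $1/3-o(1)$.

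If the tester makes $q$ queries, it can be simulated by reading $q(D+1)$ values of $Y_b$. Lemma 4 forces $q(D+1)>2^{n/20}$, which proves (a).

(b) Take $n=\lfloor c_2p^{2\alpha/13}\rfloor$ and $r=\lfloor p/(2n^6)\rfloor$, so that $r\ge p/(4n^6)$ for large $p$. The map $F_b^{\oplus r}$ has at most $p$ inputs and at most $p$ outputs, and we pad it. By (B.4) and (B.5), for $b\neq0$ its distance is at least

$$\tfrac12c_1\sqrt p\;n^{-13/2}\ge p^{1/2-\alpha},$$

provided the absolute constant $c_2$ is small enough. Each query needs at most $r(D+1)\le p$ values of $Y_b$. As in (a), Lemma 4 forces $qp>2^{n/20}$. For $p\ge p_0(\alpha)$ this implies $q\ge2^{n/21}$, which proves (b). ∎

### B.4 Proof of Proposition 1

Let $H_\beta$ be the orthonormal Hermite polynomials and $\hat F_\beta:=\int FH_\beta\,d\gamma$. We use the standard identities

$$\sum_\beta|\beta|\,\|\hat F_\beta\|^2=\int\|DF\|_{\rm F}^2\,d\gamma,\qquad\int\|x\|^2H_\beta(x)^2\,\gamma(dx)=d+2|\beta|.$$

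The first quantity is at most $4p$. With $s:=\lceil100p/\epsilon^2\rceil$, the terms of degree above $s$ thus have total squared norm at most $\epsilon^2/25$.

For $1\le|\beta|\le s$, estimate $\hat F_\beta$ by averaging $(F(x)-F(\tilde x))H_\beta(x)$ over $N$ pairs of independent Gaussian points. Each term is unbiased and has second moment at most $4\,\mathbb E[\|x-\tilde x\|^2H_\beta(x)^2]\le8(d+s)$. There are at most $(d+1)^s$ coefficients. Taking

$$N=\big\lceil600(d+s)(d+1)^s/\epsilon^2\big\rceil=(d+1)^{O(s)}$$

makes the expected total squared error at most $\epsilon^2/75$.

By Markov's inequality, with probability at least $2/3$ the resulting polynomial $P$ satisfies $\|F-\hat F_0-P\|_{L^2(\gamma)}\le\sqrt2\,\epsilon/5$. Since $\operatorname{dist}$ is unchanged by adding constants, $|\operatorname{dist}(P)-\operatorname{dist}(F)|<\epsilon/3$. Accept exactly when $\operatorname{dist}(P)<\epsilon/2$. ∎

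## C Proof of Theorem 2

For $(x,v)\in\mathbb R^D\times\mathbb R^{k_0}$ define

$$M_b(x,v):=\frac1{4n}\Big(\Lambda^2x,\ \ nv-2\sqrt n\,\Psi_b(\Lambda x)\Big).$$

The dimension is $D+k_0\le2n^6$. On the events of Lemma 3, $\operatorname{lip}(M_b)\le(1+2\sqrt2)/4<1$, because $\|\Lambda\|\le\sqrt n$.

For two inputs, let $\Delta x$, $\Delta v$, $\Delta M$ and $\Delta\Psi$ be the increments of $x$, $v$, $M_b$ and $\Psi_b\circ\Lambda$. Then

$$4n\,\langle\Delta M,(\Delta x,\Delta v)\rangle=\|\Lambda\Delta x\|^2-\|\Delta\Psi\|^2+\|\sqrt n\,\Delta v-\Delta\Psi\|^2.\tag{C.1}$$

In particular, $M_0$ is monotone.

Now let $b\ne0$, $x\in B$ and $y=\tau_bx$. Put $s:=(\Psi_b(\Lambda y)-\Psi_b(\Lambda x))/\sqrt n$, so that $\|s\|\le3$ by Lemma 5(i). For the inputs $(x,v)$ and $(y,v+s)$, the last term of (C.1) vanishes and the right side is at most $-1/30$. These inputs are at distance $O(n^{3/2})$. For any Borel monotone $G$, the Cauchy–Schwarz inequality therefore gives, for all $v$,

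$$\|(M_b-G)(x,v)\|+\|(M_b-G)(y,v+s)\|=\Omega(n^{-5/2}).$$

Let $\varph$ be the standard Gaussian density on $\mathbb R^{k_0}$. Integrate against $\min\{\varphi(v),\varphi(v+s)\}\,dv$, whose total mass is $\Pr(|N(0,1)|\ge\|s\|/2)>0.1$. The function
$$e(x):=\int\|(M_b-G)(x,v)\|\,\gamma(dv)$$
then satisfies $e(x)+e(\tau_bx)=\Omega(n^{-5/2})$ on $B$. By Lemma 5(ii), $\operatorname{dist}_{\rm mon}(M_b)=\Omega(n^{-7/2})$.

Direct sums and padding preserve monotonicity. Moreover, each output block of a monotone map is monotone in the corresponding input block when the other inputs are fixed. Hence padding does not decrease $\operatorname{dist}_{\rm mon}$, and (B.5) holds for it.

Choose $n$ and $r$ as in the proof of Theorem 1(b), with $p=d$ and a smaller absolute $c_2$ if necessary. With probability $1-o(1)$, the padded map $M_0^{\oplus r}$ is monotone, while the padded map $M_b^{\oplus r}$ has distance at least $d^{1/2-\alpha}$. Each query needs at most $d$ values of $Y_b$, so Lemma 4 gives the stated lower bound. ∎
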